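# Efficiency bounds for point process learning with $k$ folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point process learning fits a model by splitting a point pattern $k$ times into a training set and a validation set, and making the resulting bivariate innovations small. We bound how far the method can be improved through the choice of test functions and cross-validation (CV) scheme. Efficiency means Godambe information relative to Fisher information, for a scalar parameter, exactly centred first-order innovations, and splits that ignore the locations of the points.

For samples of $n$ dependent points, the best efficiency that independent and identically distributed (iid) folds can guarantee is exactly $k/(k+n-1)$. We construct an exponential family in which no scheme and no test functions exceed $k/n$. In this family a single retention probability needs exponentially many folds to reach efficiency $1/2$, whereas $2n+2$ folds with graded retention probabilities suffice.

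For Gibbs processes whose Papangelou conditional intensity integrates to at most $n$, under a moment condition on the score, the best guarantee with iid folds is $(1+o(1))k/(k+n)$. In one such model, every scheme that allocates the points by iid labels has efficiency $O(k^2/\sqrt n)$. For a pairwise interaction parameter at the Poisson process, the best efficiency of these schemes is exactly $k/(k+1)$, while pseudolikelihood is fully efficient.

*Keywords:* Bivariate innovation, Cross-validation, Gibbs process, Godambe information, Minimax efficiency, Secret sharing, Test function, Thinning

## 1 Introduction

The likelihood of a spatial point process is rarely tractable. Inference therefore often rests on estimating functions that compare a sum over the observed points with an integral, such as the innovations of Baddeley et al. (2005). Cronie, Moradi and Biscio (2021), henceforth CMB, combined this idea with cross-validation. They thin the pattern $k$ times, predict each validation set from its training set, and measure the prediction error by a *bivariate innovation*. The method is called *point process learning* (PPL). Cronie et al. (2024) added large sample properties. Jansson and Cronie (2024) showed that Takacs–Fiksel estimation, which includes pseudolikelihood, is a limit of PPL as $k\to\infty$. All three papers report simulations in which PPL improves on established estimators.

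The user of PPL must choose a test function and a CV scheme, and CMB (Section 6.2) leave the optimal choice open. Without CV, the choice of test function has been studied by Guan et al. (2015) and Coeurjolly et al. (2016). With CV, we know of no bound on what tuning can achieve other than the Cramér–Rao bound.

We show that the answer is governed by the number of folds. A bivariate innovation may depend on the training set in any way, but it is additive over the validation set. It can therefore miss both the information that the training set already reveals and the information that requires several validation points jointly. We construct models in which what remains is a fraction of about $1/n$ of the Fisher information, however the fold is drawn.

The table summarises the worst-case efficiencies, in the setting of Section 2. Monte-Carlo schemes have iid folds, thinning schemes allocate the points by iid labels, and $H_n=1+\frac12+\dots+\frac1n$.

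| Class of models | Attained in every model by one Monte-Carlo scheme | In some model, no Monte-Carlo scheme exceeds | In some model, bound for other schemes |
|---|---|---|---|
| $n$ dependent points | $\frac{k}{k+n-1}$ | $\frac{k}{k+n-1}$ | $k/n$, all schemes |
| $n$ points, iid at the true parameter | $\frac{k}{k+H_n-1}$ | $\frac{k}{k+H_n-1}$ | $k/H_n$, all schemes |
| Gibbs class $\mathcal G_n$, see (4.1) | $(1-o(1))\frac{k}{k+n}$ | $\frac{k}{k+n-2}$ | $O(k^2/\sqrt n)$, thinning schemes |

Two further conclusions concern specific proposals. First, CMB (Section 6.1) mention a scheme with retention probabilities $i/k$, but doubt that it can improve on a well-chosen single probability. We show that it can need exponentially fewer folds. Second, a loss of efficiency already occurs in the Strauss model at complete spatial randomness, where the best thinning scheme has efficiency exactly $k/(k+1)$.

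Several ingredients are borrowed. The hard examples use the threshold secret sharing of Shamir (1979). Related codes give hard instances for sampling schedules in masked diffusion models (Chen et al., 2025). That predictive log-scores, summed over all training sizes, give the log-likelihood is known from Uria et al. (2014) and Fong and Holmes (2020), and Atar and Weissman (2012) give a related identity for Poisson channels. Our attainment results add variance bounds for finitely many folds to such identities. The scheme in the second row is in the spirit of the isolation argument of Valiant and Vazirani (1986). We also use the classical trace–rank inequality (see Alon, 2009) and a shift argument for exponential sums in the style of Borwein and Erdélyi (2000).

The closest statistical results outside the point process literature address different questions. Li et al. (2024) bound the asymptotic variance of particular masked-prediction estimators from above, using Poincaré constants. Nachum et al. (2025) give lower bounds for $k$-fold CV as an estimator of prediction risk from iid data.

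Section 2 defines schemes and efficiency. Section 3 treats fixed size samples, Section 4 Gibbs processes and Section 5 pairwise interactions. Section 6 discusses the scope of the results. The proofs are in the appendix.

## 2 Point process learning preliminaries

### 2.1 Models

Let $W$ be a bounded Borel subset of a Euclidean space, with positive volume. Let $X=\{x_1,\dots,x_N\}$ be a finite point process on $W$, with its points listed in uniformly random order. Its Janossy density $f_\theta$ depends on a real parameter whose true value is $\theta=0$. All expectations refer to this value. The score and the Fisher information are
$$S=\partial_\theta\log f_\theta(X)\big|_{\theta=0},\qquad J=\mathbb E[S^2],$$
and we assume that $\mathbb E[S]=0$ and $0<J<\infty$.

### 2.2 Cross-validation schemes

**Definition 2.1.** A *scheme* with $k$ folds is a random element $\Delta=(V_i,\pi_i)_{i=1}^k$, where $V_i\subseteq\{1,\dots,N\}$ and $\pi_i$ is a real-valued tag. Given $N$, it is independent of the points, and its law is free of $\theta$ and invariant under permutations of $\{1,\dots,N\}$. The validation sets, training sets and training sizes are
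$$Z_i=\{x_j:j\in V_i\},\qquad Y_i=X\setminus Z_i,\qquad m_i=\#Y_i .$$

- In a *Monte-Carlo scheme*, the pairs $(V_i,\pi_i)$ are iid given $N$.
- In a *thinning scheme*, the tags are constant and $V_i=\{j:i\in\ell_j\}$, where the labels $\ell_j\subseteq\{1,\dots,k\}$ are iid and independent of $X$.

The tag lets a fold record a randomly drawn retention probability. In a thinning scheme, $Z_i$ is a $p_i$-thinning with $p_i=\mathbb P(i\in\ell_1)$, and the label distribution is arbitrary. Examples are the Monte-Carlo CV and multinomial CV of CMB, and the *graded scheme*, which has independent folds with $p_i=i/k$. Classical $k$-fold CV and leave-one-out CV are also schemes in the sense of Definition 2.1.

### 2.3 Innovations and efficiency

The bivariate innovation of fold $i$, with test function $h$, is
$$I_i(h)=\sum_{x\in Z_i}h(x;Y_i,\pi_i)-\int_W h(u;Y_i,\pi_i)\,\xi_i(u;Y_i,\pi_i)\,\mathrm du. \tag{2.1}$$
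Here $\xi_i$ is the conditional intensity of $Z_i$ given $(Y_i,\pi_i)$, so that $\mathbb E[I_i(h)\mid Y_i,\pi_i]=0$. This is the only centring that gives mean zero for all test functions; compare CMB, Theorem 2. We admit every $h$ for which $\sum_{x\in Z_i}|h(x;Y_i,\pi_i)|$ is square integrable. Folds with an empty training or validation set are kept.

**Definition 2.2.** The *efficiency* of a scheme in a model is
$$\operatorname{eff}=\sup_{h_1,\dots,h_k}\frac{\mathbb E[SU]^2}{J\,\mathbb E[U^2]},\qquad U=\sum_{i=1}^kI_i(h_i),$$
where $0/0=0$.

Thus $J\operatorname{eff}$ is the largest Godambe (1960) information of a sum of innovations. It is also the squared norm of the projection of $S$ onto the closed span of all innovations. The test functions may differ between folds and may be tuned to the true model.

**Remark 2.1.** Our theorems concern $\operatorname{eff}$, whose link to estimation is standard. Suppose that each innovation is summed over independent replicates, and that the usual consistency and linearisation conditions hold. The normalised minimiser of any of the losses $\mathcal L_1,\mathcal L_2,\mathcal L_3$ of CMB then tends to an equivariant estimator in a Gaussian shift model with information at most $J\operatorname{eff}$. The limit therefore has mean squared error at least $1/(J\operatorname{eff})$. Solving $U=0$ corresponds to $\mathcal L_3$.

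The following lemma reduces upper bounds for Monte-Carlo schemes to one fold.

**Lemma 2.1.** *If one fold of a Monte-Carlo scheme has efficiency at most $1/a$, then the scheme has $\operatorname{eff}\le k/(k+a-1)$.*

## 3 Fixed size samples

In this section $N=n$ is fixed, as in CMB, Section 5.4. The points may be arbitrarily dependent.

### 3.1 Attainable efficiency

The bounds in the next result are attained by the score of the conditional density of one further point given the training set, multiplied by a weight that depends on the training size.

**Theorem 1.** *Let $N=n$.*

*(i) In every model, the Monte-Carlo scheme with $m_i$ uniform on $\{0,\dots,n-1\}$ has $\operatorname{eff}\ge k/(k+n-1)$. The graded scheme has $\operatorname{eff}\ge1-(n+1)/k$.*

*(ii) Suppose that at $\theta=0$ the points are iid, or form a determinantal process with a projection kernel. Then the Monte-Carlo scheme with $\mathbb P(\#Z_i=j)=1/(jH_n)$, $j=1,\dots,n$, has $\operatorname{eff}\ge k/(k+H_n-1)$.*

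### 3.2 A threshold model

We next construct a model in which each new point reveals one new piece of information about $\theta$, and nothing about the remaining pieces.

**Definition 3.1.** Fix $M\ge1$ and a field $\mathbb F$ of prime order larger than $M+1$. Partition $W$ into cells $W_{t,a}$ of equal volume, where $t\in\{1,\dots,M\}$ and $a\in\mathbb F^M$. Let $\varepsilon_1,\dots,\varepsilon_M$ be independent, with
$$\mathbb P_\theta(\varepsilon_l=\pm1)=\frac{e^{\pm\theta}}{2\cosh\theta}.$$
Independently for each $l$, let $q_l$ be a polynomial over $\mathbb F$ of degree at most $l-1$, with constant term $\varepsilon_l$ and iid uniform remaining coefficients. Given the polynomials, place independent uniform points
$$u_t\in W_{t,(q_1(t),\dots,q_M(t))},\qquad t=1,\dots,M.$$
The *threshold process* of size $M$ is $\{u_1,\dots,u_M\}$.

Write $u_A=\{u_t:t\in A\}$. By Lagrange interpolation, any $l$ of the values $q_l(1),\dots,q_l(M)$ determine $q_l(0)$, while any $l-1$ of them are iid uniform given $q_l(0)$. This is Shamir's observation, and it gives, for each fixed $A$,
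$$u_A\text{ determines }(\varepsilon_l)_{l\le\#A}\text{ and is independent of }(\varepsilon_l)_{l>\#A}. \tag{3.1}$$
In particular, the threshold processes form an exponential family with bounded densities and sufficient statistic $\sum_l\varepsilon_l$.

### 3.3 Upper bounds on efficiency

**Theorem 2.** *(i) For the threshold process of size $n$, every scheme satisfies*
$$\operatorname{eff}\le\frac{\mathbb E[\#\{m_1,\dots,m_k\}]}{n}\le\frac kn, \tag{3.2}$$
*where the numerator counts distinct training sizes. Every Monte-Carlo scheme has $\operatorname{eff}\le k/(k+n-1)$. If all the $Z_i$ are $p$-thinnings with one common $p$, then*
$$\operatorname{eff}\le\sqrt{\frac{2\log(2k)}{n}}+\frac2n. \tag{3.3}$$

*(ii) There is an exponential family of $n$-point processes with positive densities, whose points are iid uniform at $\theta=0$, in which every scheme has $\operatorname{eff}\le k/H_n$ and every Monte-Carlo scheme has $\operatorname{eff}\le k/(k+H_n-1)$.*

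These models do not depend on the scheme, so tuning the scheme to the model cannot evade the bounds. Combining the two theorems gives the following.

**Corollary 1.** *Over all models with $N=n$, the largest worst-case efficiency of a Monte-Carlo scheme is exactly $k/(k+n-1)$. For arbitrary schemes it lies between this value and $\min\{1,k/n\}$. Over models whose points are iid at $\theta=0$, both statements hold with $H_n$ in place of $n$.*

For the threshold process, (3.3) shows that a single retention probability needs $k\ge e^{n/8}/(2e)$ folds to reach efficiency $1/2$ when $n\ge4$. The graded scheme reaches it with $k=2n+2$. Classical $k$-fold CV has at most two distinct training sizes, so its efficiency is at most $2/n$ for every $k$.

**Remark 3.1.** CMB also define innovations that sum over $r$-tuples of validation points. If conditionally centred innovations of all orders up to $r$ are admitted, (3.2) holds with its bounds multiplied by $r$; see Section A.3. Constant efficiency thus requires $kr$ to be at least of order $n$.

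## 4 Gibbs processes

We now let $N$ be random. Suppose that the true Janossy density $f$ is hereditary, with Papangelou conditional intensity $\lambda(u;\mathbf x)=f(\mathbf x\cup\{u\})/f(\mathbf x)$. For an integer $n\ge4$, let $\mathcal G_n$ be the class of such models for which
$$\int_W\lambda(u;\mathbf x)\,\mathrm du\le n\quad\text{for all }\mathbf x,\qquad\text{and}\qquad \mathbb E[NS^2]\le n^2J. \tag{4.1}$$
The first condition implies that $\mathbb E[N]\le n$. It holds for a Strauss or hard-core process with activity $\beta$ when $\beta|W|\le n$. The second excludes scores concentrated on extremely large patterns.

**Theorem 3.** *Draw the retention probability of each fold independently, with density proportional to $n+1/p$ on $[n^{-3},1]$, and use it as the tag. In every model of $\mathcal G_n$, this Monte-Carlo scheme has*
$$\operatorname{eff}\ge\Big(1-\frac4n\Big)\frac{k}{k+n+3\log n}.$$

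The proof uses the test function $\partial_\theta\log\xi_\theta/(1+np)$. Upper bounds on efficiency are obtained by thinning the threshold process.

**Theorem 4.** *(i) There is a locally stable model in $\mathcal G_n$ in which every Monte-Carlo scheme has $\operatorname{eff}\le k/(k+n-2)$.*

*(ii) There is a locally stable model in $\mathcal G_n$ in which every thinning scheme has $\operatorname{eff}\le c\,k^2/\sqrt n$, where $c$ is an absolute constant.*

Hence the largest worst-case efficiency of Monte-Carlo schemes over $\mathcal G_n$ is
$$\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac k{k+n},$$
uniformly in $k$.

Part (ii) needs a different argument from (3.2). When $N$ is random, the centred validation count of one fold can act as a control variate for the noise in another. Since test functions are unrestricted, approximate orthogonality between folds does not rule out large cancellations. The proof instead finds linear functionals that vanish exactly on all these control variates.

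## 5 Application: pairwise interaction at the Poisson process

Let $\phi\ge0$ be a bounded symmetric function on $W^2$ that is not almost everywhere zero. For fixed $\beta>0$, consider
$$\lambda_\theta(u;\mathbf x)=\beta\exp\Big\{-\theta\Big(\sum_{x\in\mathbf x}\phi(u,x)-\beta\int_W\phi(u,v)\,\mathrm dv\Big)\Big\},\qquad\theta\ge0. \tag{5.1}$$
The choice $\phi(u,v)=\mathbf 1\{\|u-v\|\le R\}$ gives a Strauss interaction. The integral term makes the score for $\theta$ orthogonal to that for $\beta$. At $\theta=0$, where derivatives are one-sided, $X$ is a Poisson process.

**Theorem 5.** *In model (5.1) at $\theta=0$, every thinning scheme has $\operatorname{eff}\le k/(k+1)$. Equality holds for $k$ independent $\frac12$-thinnings. The pseudolikelihood score equals $2S$, and so has efficiency one.*

In this setting, every thinning scheme with finitely many folds is therefore strictly less efficient than pseudolikelihood, whatever the test functions.

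## 6 Discussion

With iid folds, the number of folds needed to guarantee a given efficiency is of order $n$ under general dependence. It is of order $\log n$ for fixed size samples near independence, and bounded for a pairwise interaction at the Poisson process. The threshold process is artificial. Its role is to show that guarantees for a moderate number of folds require assumptions on the dependence, such as those in Theorem 1(ii).

Our results use the exact centring (2.1). For most Gibbs models this has to be approximated in practice (Jansson and Cronie, 2024), so Theorems 1 and 3 concern information rather than computational cost. We do not cover splits that depend on the locations, such as domain partitioning, or non-parametric uses such as bandwidth selection.

One gap remains. Over $\mathcal G_n$, Theorem 4(ii) shows that thinning schemes with dependent folds need at least order $n^{1/4}$ folds to guarantee constant efficiency. We expect the true order to be $n$, as for fixed size samples, but have not proved this.

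## Appendix A. Proofs

We abbreviate $I_i(h_i)$ to $I_i$, and $\mathbf y\cup\{u\}$ to $\mathbf y\cup u$.

### A.1 Proof of Lemma 2.1

Permuting the test functions among the folds leaves the joint law of $(X,U)$ unchanged. Averaging $U$ over these permutations therefore preserves $\mathbb E[SU]$ and does not increase $\mathbb E[U^2]$. We may thus assume that all folds use the same test function.

Put $b=\mathbb E[SI_1]$, so that $\mathbb E[SU]=kb$. The folds are iid given $X$. The assumption and the Cauchy–Schwarz inequality give
$$\mathbb E[U^2]=k\,\mathbb E[I_1^2]+k(k-1)\,\mathbb E\big[\mathbb E[I_1\mid X]^2\big]\ge\frac{k(a+k-1)b^2}{J}.\qquad\square$$

### A.2 Proof of Theorem 1

Let $S_m(\{x_1,\dots,x_m\})=\mathbb E[S\mid x_1,\dots,x_m]$, so that $S_0=0$ and $S_n=S$. For $\#\mathbf y=m<n$ put
$$D_m(u;\mathbf y)=S_{m+1}(\mathbf y\cup u)-S_m(\mathbf y),\qquad d_m=\mathbb E[D_m(x_{m+1};\{x_1,\dots,x_m\})^2].$$
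These are martingale differences, so $\sum_md_m=J$. By Jensen's inequality and exchangeability,
$$\mathbb E\Big[\Big(\frac1{n-m}\sum_{j>m}D_m(x_j;\{x_1,\dots,x_m\})\Big)^2\Big]\le\gamma_md_m \tag{A.1}$$
holds with $\gamma_m=1$.

In case (ii) it holds with $\gamma_m=1/(n-m)$. For iid points this follows from conditional independence. For a projection determinantal process, the remaining points given $x_1,\dots,x_m$ form a determinantal process with a projection kernel $K$ (Hough et al., 2006). The conditional variance of $\sum_{j>m}g(x_j)$ is then
$$\int g(u)^2K(u,u)\,\mathrm du-\iint g(u)g(v)|K(u,v)|^2\,\mathrm du\,\mathrm dv .$$
The double integral is non-negative because $|K|^2$ is a positive semi-definite kernel. The first integral equals $(n-m)\mathbb E[g(x_{m+1})^2\mid x_1,\dots,x_m]$. Taking $g=D_m$, which is conditionally centred, proves the claim.

Now consider a scheme with independent folds such that $w_m=\sum_i\mathbb P(m_i=m)>0$ for all $m<n$. Use the test function
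$$h(u;\mathbf y)=\frac{D_m(u;\mathbf y)}{(n-m)w_m},\qquad m=\#\mathbf y,$$
for which the integral in (2.1) vanishes. Let $\bar S_m$ be the average of $S_m$ over the $m$-point subsets of $X$. Given $X$ and $m_i=m$, the set $Y_i$ is a uniform $m$-subset, and adding a uniform point of $Z_i$ gives a uniform $(m+1)$-subset. Hence
$$\mathbb E[U\mid X]=\sum_{m=0}^{n-1}(\bar S_{m+1}-\bar S_m)=S .$$
It follows that $\mathbb E[SU]=J$ and $\sum_i\mathbb E[I_i\mid X]^2\ge S^2/k$. By (A.1), $\sum_i\mathbb E[I_i^2]\le\sum_m\gamma_md_m/w_m$. Since the folds are independent given $X$,
$$\mathbb E[U^2]=J+\sum_i\mathbb E[\operatorname{Var}(I_i\mid X)]\le J\Big(1-\frac1k+\max_m\frac{\gamma_m}{w_m}\Big).$$
The efficiency is at least the reciprocal of the last bracket. The two Monte-Carlo bounds follow from $w_m=k/n$ and $w_m=k/((n-m)H_n)$, respectively.

For the graded scheme we may assume that $k>n+1$. Here $w_m=\sum_{j=0}^kb_m(j/k)$, where $b_m(t)=\binom nmt^m(1-t)^{n-m}$. This function is unimodal, is at most one, and has integral $1/(n+1)$. Comparing the sum with the integral on either side of the mode gives $w_m\ge w:=k/(n+1)-1$. Therefore $\operatorname{eff}\ge w/(1+w)=1-(n+1)/k$. $\square$

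### A.3 Proof of Theorem 2

When $N$ is fixed, $\Delta$ is independent of the exchangeable vector $(x_1,\dots,x_n)$. Consequently
$$\mathbb E[I_i\mid(x_j)_{j\notin V_i},\Delta]=0. \tag{A.2}$$

**(i)** Here $S=\sum_{l=1}^n\varepsilon_l$ and $J=n$. Condition on $\Delta$.

- If $l\le m_i$, then $\varepsilon_l$ is a function of $Y_i$ by (3.1). So $\mathbb E[\varepsilon_lI_i\mid\Delta]=0$ by (A.2).
- If $l>m_i+1$, then $I_i$ is a sum of terms that each involve fewer than $l$ points. Each term is independent of $\varepsilon_l$ by (3.1), so again $\mathbb E[\varepsilon_lI_i\mid\Delta]=0$.

Let $S'$ be the sum of $\varepsilon_l$ over $l\in\{m_1+1,\dots,m_k+1\}\cap\{1,\dots,n\}$. Then
$$\mathbb E[SU]^2=\mathbb E[S'U]^2\le\mathbb E[\#\{m_1,\dots,m_k\}]\;\mathbb E[U^2],$$
which is (3.2). For innovations of orders up to $r$, the same argument leaves only the indices $m_i<l\le m_i+r$, which proves Remark 3.1. The Monte-Carlo bound follows from (3.2) with one fold and Lemma 2.1.

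For (3.3), put $t=\sqrt{n\log(2k)/2}$. At most $2t+1$ integers lie within distance $t$ of $n(1-p)$. By Hoeffding's inequality, the expected number of folds with $m_i$ outside this range is at most $2ke^{-2t^2/n}=1$. So the numerator in (3.2) is at most $2t+2$.

**(ii)** Let $\chi$ equal $1$ and $-1$ on two halves of $W$ of equal volume. For iid uniform points, the products $\chi_A=\prod_{j\in A}\chi(x_j)$, $A\subseteq\{1,\dots,n\}$, are orthonormal. Take $f_\theta\propto e^{\theta S}$, where
$$S=\sum_{A\ne\emptyset}c_{\#A}\,\chi_A,\qquad c_j=\Big(j\binom nj\Big)^{-1/2}.$$
Then $J=H_n$.

We have $\mathbb E[\chi_AI_i\mid\Delta]=0$ unless $\#(A\cap V_i)=1$. If the intersection is empty, this follows from (A.2). If it has at least two elements, each term of $I_i$ omits some $x_j$ with $j\in A$, and $\chi(x_j)$ has mean zero.

For $\#V_i=z\ge1$,
$$\sum_{A:\,\#(A\cap V_i)=1}c_{\#A}^2=\sum_{j=1}^n\frac{z\binom{n-z}{j-1}}{j\binom nj}=1,$$
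because the $j$th term is the probability that a random permutation first meets $V_i$ at position $j$. Let $S'$ be the part of $S$ indexed by the sets $A$ that meet some $V_i$ exactly once. Then $\mathbb E[SU]=\mathbb E[S'U]$ and $\mathbb E[S'^2]\le k$, so $\operatorname{eff}\le k/H_n$. Lemma 2.1 gives the Monte-Carlo bound. $\square$

### A.4 Proof of Theorem 3

Let $X_t$ be a $t$-thinning of $X$, that is, the training set for $p=1-t$. Put
$$S_t(X_t)=\mathbb E[S\mid X_t],\qquad J_t=\mathbb E[S_t(X_t)^2],\qquad\delta=n^{-3},\qquad T=1-\delta.$$
The retention probability has density $\mu(p)=(n+1/p)/\Gamma$, where $\Gamma\le n+3\log n$. We first show that
$$J\operatorname{eff}\ge\frac{k}{k+\Gamma-1}\,J_T. \tag{A.3}$$
Both $J\operatorname{eff}$ and $J_T$ are squared norms of projections of $S$ onto spaces that do not depend on $S$. By continuity, it suffices to prove (A.3) for bounded $S$ of mean zero.

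*Step 1: the thinned score.* Let $\sigma$ be the measure on finite patterns given by
$$\int G\,\mathrm d\sigma=\sum_{j\ge0}\frac1{j!}\int_{W^j}G(\{v_1,\dots,v_j\})\,\mathrm dv_1\cdots\mathrm dv_j .$$
The pair $(X_t,X\setminus X_t)$ has density $t^{\#\mathbf y}p^{\#\mathbf z}f(\mathbf y\cup\mathbf z)$ with respect to $\sigma\otimes\sigma$. Put
$$g_t(\mathbf y)=\int(1-t)^{\#\mathbf z}f(\mathbf y\cup\mathbf z)\,\sigma(\mathrm d\mathbf z),$$
and define $\dot g_t$ in the same way with $Sf$ in place of $f$. By (4.1), these series are entire in $t$, and for $t\in[0,1]$,
$$f\le g_t\le e^{np}f,\qquad\int g_t(\mathbf y\cup u)\,\mathrm du\le n\,g_t(\mathbf y).$$
We have $S_t=\dot g_t/g_t$. Given $X_t=\mathbf y$, the validation set has intensity
$$\xi_t(u;\mathbf y)=p\,g_t(\mathbf y\cup u)/g_t(\mathbf y),$$
whose integral is at most $np$. Its second-order product density is $\xi_t(u;\mathbf y)\xi_t(v;\mathbf y\cup u)$.

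Termwise differentiation gives $\partial_tg_t(\mathbf y)=-\int g_t(\mathbf y\cup u)\,\mathrm du$, and likewise for $\dot g_t$. With $D_t(u;\mathbf y)=S_t(\mathbf y\cup u)-S_t(\mathbf y)$, it follows that
$$\partial_tS_t(\mathbf y)=-\frac1p\int D_t(u;\mathbf y)\,\xi_t(u;\mathbf y)\,\mathrm du. \tag{A.4}$$

*Step 2: two derivatives.* For $G_t$ differentiable in $t$, differentiating the finite sum over subsets of $X$ yields
$$\frac{\mathrm d}{\mathrm dt}\mathbb E[G_t(X_t)\mid X]=\mathbb E\Big[\partial_tG_t(X_t)+\frac1p\sum_{x\in X\setminus X_t}\{G_t(X_t\cup x)-G_t(X_t)\}\,\Big|\,X\Big].$$
Let $I^{(t)}$ be the innovation of this split with test function $D_t$. Taking $G_t=S_t$ and then $G_t=S_t^2$, and using (A.4), we obtain
$$\frac{\mathrm d}{\mathrm dt}\mathbb E[S_t(X_t)\mid X]=\frac{\mathbb E[I^{(t)}\mid X]}p,\qquad J_t'=\frac1p\,\mathbb E\Big[\sum_{x\in X\setminus X_t}D_t(x;X_t)^2\Big]. \tag{A.5}$$
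Differentiation under the expectation is justified because, on $[0,T]$, the derivatives are bounded by a constant times $n+N$. The Cauchy–Schwarz inequality and the product density from Step 1 give
$$\mathbb E[(I^{(t)})^2]\le\mathbb E\Big[\#(X\setminus X_t)\sum_{x\in X\setminus X_t}D_t(x;X_t)^2\Big]\le(1+np)\,p\,J_t'. \tag{A.6}$$

*Step 3: the estimating function.* In a fold with retention probability $p$, use the test function $D_{1-p}/(p\mu(p))$. Since $S_0(\emptyset)=0$, integrating (A.5) and (A.6) gives
$$\mathbb E[I_i\mid X]=\mathbb E[S_T(X_T)\mid X],\qquad \mathbb E[I_i^2]\le\int_\delta^1\frac{1+np}{p\,\mu(p)}\,J'_{1-p}\,\mathrm dp=\Gamma J_T .$$
Hence $\mathbb E[SU]=kJ_T$ and $\mathbb E[U^2]\le k\Gamma J_T+k(k-1)J_T$. This proves (A.3).

*Step 4: the information lost at $T$.* We return to the actual score. Conditional expectation is the best predictor, so
$$J-J_T\le\mathbb E[(S(X)-S(X_T))^2]\le2\,\mathbb E\big[(S(X)^2+S(X_T)^2)\mathbf 1\{X_T\ne X\}\big].$$
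We have $\mathbb P(X_T\ne X\mid X)\le\delta N$. On the event $X_T\ne X$, the pattern $X_T$ has sub-density $T^{\#\mathbf y}(g_T-f)(\mathbf y)\le(e^{n\delta}-1)f(\mathbf y)$. By (4.1),
$$J-J_T\le2\big(\delta n^2+e^{n\delta}-1\big)J\le4J/n .$$
Together with (A.3), this proves the theorem. $\square$

### A.5 Proof of Theorem 4

Let $X$ be a $\tau$-thinning of a threshold process of size $M$, and let $\varrho^{(m)}$ be the product densities of the unthinned process. For $\#\mathbf x=m\le M$,
$$f(\mathbf x)=\tau^m(1-\tau)^{M-m}\varrho^{(m)}(\mathbf x),\qquad\int\varrho^{(m+1)}(\mathbf x\cup u)\,\mathrm du=(M-m)\varrho^{(m)}(\mathbf x).$$
Thus $f$ is hereditary and $\int\lambda(u;\mathbf x)\,\mathrm du\le M\tau/(1-\tau)$. Since $f$ takes finitely many values, $\lambda$ is bounded and $X$ is locally stable.

**(i)** Take $M=n^2$ and $\tau=1/(n+1)$. Then $M\tau/(1-\tau)=n$ and $N\le n^2$, so (4.1) holds. By (3.1),
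$$S=\sum_{l\le N}\varepsilon_l,\qquad J=\mathbb E[N]=\frac{n^2}{n+1}>n-1 .$$
Consider one fold, with training size $m$ and innovation $I$. The variable $\varepsilon_l\mathbf 1\{l\le m\}$ is a function of the training set, so it is orthogonal to $I$. Next, condition on the tag and on the indices $t$ of the training and validation points. By (3.1), each $\varepsilon_l$ with $l>m+1$ is then independent of each term of $I$. Hence
$$\mathbb E[SI]^2=\mathbb E[\varepsilon_{m+1}\mathbf 1\{m<N\}I]^2\le\mathbb E[I^2].$$
Lemma 2.1 now applies with $a=n-1$.

**(ii)** Take $d=\lfloor n/4\rfloor$, $M=2d$ and $\tau=2/3$. Let only $\varepsilon=\varepsilon_{d+1}$ have a law that depends on $\theta$, the other signs being symmetric. Then (4.1) holds, $S=\varepsilon\mathbf 1\{N>d\}$ and $J=\mathbb P(N>d)$. This probability is positive and tends to one as $d\to\infty$. It therefore suffices to prove that
$$\mathbb E[SU]^2\le24\,k^2d^{-1/2}\,\mathbb E[U^2]. \tag{A.7}$$

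*Step 1: reduction to the labels.* Let $\omega_t$ be the label of $u_t$, or a symbol $*$ if $u_t\notin X$. The $\omega_t$ are iid and independent of the threshold process. Put $C=\mathbb E[\varepsilon U\mid\omega_1,\dots,\omega_M]$. By (3.1), $C=0$ when $N\le d$. Thus
$$\mathbb E[C]=\mathbb E[SU],\qquad\mathbb E[C^2]\le\mathbb E[U^2].$$
Folds with $p_i\in\{0,1\}$ contribute nothing to $C$, so assume that $0<p_i<1$. Let $\mathbf 1_{Y_i}$ and $\mathbf 1_{Z_i}$ be the functions of one $\omega_t$ that indicate whether $u_t\in Y_i$ and $u_t\in Z_i$. Put
$$\rho_i=\tau(1-p_i),\qquad\eta_i=\frac{\tau p_i}{1-\rho_i},\qquad\alpha_i=\frac{\mathbf 1_{Y_i}-\rho_i}{\sqrt{\rho_i(1-\rho_i)}},\qquad\psi_i=\mathbf 1_{Z_i}-\eta_i(1-\mathbf 1_{Y_i}).$$
The functions $1,\alpha_i,\psi_i$ are mutually orthogonal, and $\|\alpha_i\|=1$.

If $Y_i=u_A$, the integral in (2.1) equals $\eta_i\sum_{t\notin A}\mathbb E[h_i(u_t;u_A)\mid u_A]$. Put $c_i(t,A)=\mathbb E[\varepsilon h_i(u_t;u_A)]$. By (3.1), this vanishes for $\#A<d$, and fold $i$ contributes
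$$\sum_{t\notin A}c_i(t,A)\big(\mathbf 1_{Z_i}(\omega_t)-\eta_i\mathbf 1\{\#A>d\}\big)$$
to $C$. Average $C$ over all permutations of $\omega_1,\dots,\omega_M$. This preserves its mean, does not increase its second moment, and replaces $c_i(t,A)$ by a function of $\#A$. We may therefore assume that, for some constants $b_i$,
$$C=\sum_i\Big(b_i\mathbf 1\{m_i=d\}+c_i(m_i)\sum_{t=1}^M\psi_i(\omega_t)\Big). \tag{A.8}$$

*Step 2: removing the control variates.* Let $C=\sum_{B\subseteq\{1,\dots,M\}}C_B$ be the orthogonal Hoeffding decomposition. For suitable coefficients $\kappa_{i,j}$,
$$\mathbf 1\{m_i=d\}=\sum_B\kappa_{i,\#B}\prod_{t\in B}\alpha_i(\omega_t).$$
Since $\psi_i$ vanishes on training points, the count $m_i$ in $c_i(m_i)\psi_i(\omega_t)$ may be computed without index $t$. So the second term in (A.8) is a linear combination of products over distinct indices, each with one factor $\psi_i$ and all other factors $\alpha_i$.

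Put $a_j=\sum_ib_i\kappa_{i,j}$, so that $a_0=\mathbb E[C]$. For $\#B=2r\ge2$, split $B$ into two halves and regard $C_B$ as a kernel in two $r$-tuples of labels. Let $\Pi$ be the kernel of the orthogonal projection onto the span of the functions $\alpha_i^{\otimes r}$. Its squared norm is its rank, which is at most $k$. For every function $v$ of $r$ labels,
$$\langle\Pi,\alpha_i^{\otimes r}\otimes v\rangle=\langle\Pi,v\otimes\alpha_i^{\otimes r}\rangle=\langle\alpha_i^{\otimes r},v\rangle .$$
This is one for $v=\alpha_i^{\otimes r}$, and zero if one factor of $v$ is replaced by $\psi_i$. Hence $\langle\Pi,C_B\rangle=a_{2r}$ and $a_{2r}^2\le k\,\mathbb E[C_B^2]$. Summing over $B$ gives
$$\sum_{j\text{ even}}\binom Mja_j^2\le k\,\mathbb E[C^2]. \tag{A.9}$$

*Step 3: passage to an exponential sum.* The polynomial $Q(x,y)=\sum_{j\text{ even}}\binom Mja_jx^{M-j}y^j$ is the part of $\sum_ib_iP_i$ that is even in $y$, where
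$$P_i(x,y)=\mathbb E\Big[\mathbf 1\{m_i=d\}\prod_{t=1}^M(x+y\alpha_i(\omega_t))\Big].$$
Writing $\rho_i=\sin^2\varphi_i$ with $0<\varphi_i<\pi/2$, we find that
$$P_i(x,y)=\binom Md(\sin\varphi_i\cos\varphi_i)^d\,(x\sin\varphi_i+y\cos\varphi_i)^d\,(x\cos\varphi_i-y\sin\varphi_i)^d .$$
In the variables $\zeta_\pm=(x\pm\mathrm iy)/\sqrt2$, this is a constant multiple of $(e^{2\mathrm i\varphi_i}\zeta_+^2-e^{-2\mathrm i\varphi_i}\zeta_-^2)^d$. Changing the sign of $y$ interchanges $\zeta_+$ and $\zeta_-$. Therefore
$$Q=\sum_{s=0}^d\binom dsF(s)\,\zeta_+^{2s}\zeta_-^{2d-2s},$$
where $F$ belongs to the span $\mathcal E$ of the sequences $s\mapsto(-e^{\pm4\mathrm i\varphi_i})^s$ on $\mathbb Z$. This space is shift invariant and has dimension at most $2k$. Evaluating $Q$ at $(x,y)=(1,0)$ gives
$$a_0=2^{-d}\sum_{s=0}^d\binom dsF(s). \tag{A.10}$$

For a form $\sum_je_jx^{M-j}y^j$, the quantity $\sum_j|e_j|^2/\binom Mj$ is the squared Euclidean norm of the associated symmetric tensor. It is thus invariant under unitary changes of variables, so
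$$\sum_{j\text{ even}}\binom Mja_j^2=\sum_{s=0}^d\frac{\binom ds^2}{\binom{2d}{2s}}\,|F(s)|^2 .$$
The standard bounds $\binom{2s}s\ge4^s/\sqrt{4s+1}$ and $\binom{2d}d\le4^d/\sqrt{\pi d}$ give
$$\frac{\binom ds^2}{\binom{2d}{2s}}=\frac{\binom{2s}s\binom{2d-2s}{d-s}}{\binom{2d}d}\ge\frac{\sqrt{\pi d}}{2d+1}\ge\frac1{2\sqrt d}.$$
By (A.9),
$$\Sigma:=\sum_{s=0}^d|F(s)|^2\le2k\sqrt d\;\mathbb E[C^2]. \tag{A.11}$$

*Step 4: a pointwise bound.* Let $r=\lfloor d/4\rfloor$. Choose an orthonormal basis $(F_\nu)$, with respect to counting measure, for the restrictions of $\mathcal E$ to $\{0,\dots,r\}$. Since $\sum_{s=0}^r\sum_\nu|F_\nu(s)|^2\le2k$, some $s_0\in\{0,\dots,r\}$ has $\sum_\nu|F_\nu(s_0)|^2\le2k/(r+1)\le8k/d$. Every $G\in\mathcal E$ therefore satisfies
$$|G(s_0)|^2\le\frac{8k}d\sum_{v=0}^r|G(v)|^2 .$$
Applying this to $G=F(\cdot+s-s_0)$ gives $|F(s)|^2\le8k\Sigma/d$ for $d/4\le s\le3d/4$.

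For the remaining $s$ we use $|F(s)|^2\le\Sigma$. By Chebyshev's inequality, their total weight in (A.10) is at most $4/d$. Jensen's inequality and (A.11) now give
$$\mathbb E[C]^2=a_0^2\le\frac{8k+4}d\,\Sigma\le\frac{24k^2}{\sqrt d}\,\mathbb E[C^2].$$
This proves (A.7). $\square$

### A.6 Proof of Theorem 5

For a Poisson process $\Psi$ with finite intensity measure $\nu$, and a bounded symmetric kernel $K$, let
$$\mathcal W_\Psi(K)=\sum_{x,y\in\Psi,\ x\neq y}K(x,y)-2\sum_{x\in\Psi}\int K(x,v)\,\nu(\mathrm dv)+\iint K\,\mathrm d\nu\,\mathrm d\nu$$
be the double Wiener–Itô integral. It is orthogonal to constants and to square integrable sums $\sum_{x\in\Psi}g(x)$. Moreover, $\mathbb E[\mathcal W_\Psi(K)\mathcal W_\Psi(K')]=2\langle K,K'\rangle_{L^2(\nu\otimes\nu)}$ (Last and Penrose, 2017, Chapter 12).

Differentiating the density of model (5.1) gives
$$S=-\tfrac12\mathcal W_X(\phi),\qquad J=\tfrac12\beta^2\iint\phi^2 .$$
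Differentiating the log-pseudolikelihood $\sum_{x\in X}\log\lambda_\theta(x;X\setminus\{x\})-\int\lambda_\theta(u;X)\,\mathrm du$ gives $-\mathcal W_X(\phi)=2S$.

For the upper bound, let $\breve X$ be the Poisson process of labelled points. Let $\Pi(\ell,\ell')$ be the kernel of the orthogonal projection, in $L^2$ of the label distribution, onto the span of $1$ and the $k$ functions $\mathbf 1\{i\in\ell\}$. Put $F=-\frac12\mathcal W_{\breve X}(\phi\otimes\Pi)$. Since $\langle\Pi,1\otimes1\rangle=1$ and $\|\Pi\|^2\le k+1$,
$$\mathbb E[FS]=J,\qquad\mathbb E[F^2]\le(k+1)J .$$

Conditioning on $(Y_i,Z_i)$ replaces $\Pi$ by its averages over the four blocks defined by $\mathbf 1\{i\in\ell\}$ and $\mathbf 1\{i\in\ell'\}$. Both $\mathbf 1\{i\in\ell\}$ and $\mathbf 1\{i\notin\ell\}$ lie in the range of the projection, and they are orthogonal. The two mixed averages therefore vanish, and
$$-2\,\mathbb E[F\mid Y_i,Z_i]=\frac{\mathcal W_{Y_i}(\phi)}{1-p_i}+\frac{\mathcal W_{Z_i}(\phi)}{p_i},$$
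where a term with zero denominator is omitted.

The first term is a function of $Y_i$, so it is orthogonal to $I_i$. So is the second, because $Z_i$ is a Poisson process independent of $Y_i$ and, given $Y_i$, the innovation is a centred sum over $Z_i$. Hence $\mathbb E[FU]=0$ for every $U$, and
$$J^2=\mathbb E[F(S-U)]^2\le(k+1)J\;\mathbb E[(S-U)^2].$$
Since $\inf_U\mathbb E[(S-U)^2]=J(1-\operatorname{eff})$, we obtain $\operatorname{eff}\le k/(k+1)$.

Finally, take $k$ independent $\frac12$-thinnings and the test function
$$h(u;\mathbf y)=\sum_{y\in\mathbf y}\phi(u,y)-\frac\beta2\int_W\phi(u,v)\,\mathrm dv .$$
Then $I_i$ is the integral of $\phi$ against the two independent compensated processes $Z_i$ and $Y_i$. Thus $\mathbb E[I_i^2]=\frac14\beta^2\iint\phi^2=J/2$ and $\mathbb E[I_i\mid X]=\frac14\mathcal W_X(\phi)=-S/2$. It follows that $\mathbb E[SU]=-kJ/2$ and $\mathbb E[U^2]=k(k+1)J/4$, so the efficiency $k/(k+1)$ is attained. $\square$
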